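# THE WORST-CASE NUMBER OF INNER ITERATIONS IN INNER-OUTER METHODS FOR POSITIVE DEFINITE SYSTEMS, WITH AN APPLICATION TO PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric positive definite systems whose matrix is accessible only through a linearly convergent stationary inner iteration, such as a reduced Hessian applied with the parareal method. For every compact set $\Sigma\subset(0,1]$ and every tolerance $\epsilon\le\frac12\min\Sigma$, we determine the total number of inner sweeps needed, up to constant factors and an additive term $\log(1/\epsilon)$. The count is in exact arithmetic. It is the worst case over all matrices with spectrum in $\Sigma$, with any multiplicities, and over all inner iterations with a given error bound. The answer is the infimum, over residual polynomials, of a logarithmic integral along a lemniscate. The lower bound holds for all methods that form linear combinations of previously computed vectors, so it covers relaxation, truncation, warm starts, and recycling. For an interval with condition number $\kappa$ the count has order $\sqrt\kappa\log(1/\epsilon)$, and a short recurrence attains it. For the eigenvalues $j^{-\sigma}$ with $\sigma\ge2$ it is the square of the number of exact Krylov steps, up to powers of $\log(1/\epsilon)$.

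**Key words.** inexact Krylov subspace methods, inner-outer iterations, parareal approximation, reduced Hessian, lower bounds

## 1. Introduction

Eliminating the state and the multipliers from a discretized parabolic control problem leaves a symmetric positive definite system for the control. Its matrix is the reduced Hessian $\mathbf G+\mathbf N^T\mathbf E^{-T}\mathbf K\mathbf E^{-1}\mathbf N$. After scaling, we write the system as

$$Hu=b. \tag{1.1}$$

A product with $H$ involves two evolution problems. When these are solved iteratively, the work is measured by the total number of inner iterations, or *sweeps*. The same is true of many other Schur complement systems.

Du, Sarkis, Schaerer, and Szyld [5] use the parareal method as the inner iteration. They prove that $n$ sweeps give a product with $H+D_n$, where $\|D_n\|$ decays geometrically. They combine this with inexact and truncated versions of the full orthogonalization method (FOM). In their experiments, relaxing the inner tolerance removes about half of the sweeps. This leaves open how few sweeps are really needed, given such a bound on $D_n$.

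For exact products the corresponding question has a classical answer. The number of products is the least degree of a polynomial with $p(0)=1$ that is small on the spectrum; see [4], and [3] for recent lower bounds against randomized algorithms.

For inexact products, the literature analyzes particular strategies. The relaxation rules of [2, 16, 17] prescribe of the order of $\log(\|r_k\|/\epsilon)$ sweeps when the residual is $r_k$. At the Chebyshev rate these add up to order $\sqrt\kappa\log^2(1/\epsilon)$. Nesting reduces the count [18]. For inexactly preconditioned Chebyshev iteration [9], Giladi, Golub, and Keller [8] optimize the sequence of inner tolerances. Warm starts can be built by projection [6] or extrapolation [11], and one-shot gradient methods converge with a single warm-started sweep per step if the step is small [1]. We know of no earlier bound on the total number of sweeps that holds for all such strategies and is sharp for every spectral set.

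We prove such a bound, up to constant factors and one accurate product, for tolerances at most half the lower end of the scaled spectral set. Take a residual polynomial $p$ and a number $\zeta$ of modulus $\epsilon$. With exact products, each root $\theta$ of $p(\theta)=\zeta$ costs one product. With an inner iteration it costs, on average over $\zeta$,

$$\log\Big(2+\frac1{\operatorname{dist}(\theta,\Sigma)}\Big)$$

sweeps, where $\Sigma$ is the spectral set. Every residual polynomial can be realized at this price. In the worst case, no method based on linear combinations does better than the cheapest polynomial.

Two consequences point in opposite directions. If $\Sigma$ is an interval, inexactness costs only a constant factor, even with fixed storage. For algebraically decaying eigenvalues of arbitrary multiplicity, it can cost a power of $\kappa$. The second effect is related to the delay of the Lanczos method in finite precision [10, 13]. Here, however, the method has unlimited memory and chooses the accuracy of each product.

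Section 2 describes the model and shows that the control problem fits it. Section 3 states and proves the main theorem. In Section 4 we evaluate the bound for particular spectra.

## 2. Inner iterations and a parabolic optimal control problem

### 2.1. The model

Let $\mathcal U$ and $\mathcal Y$ be real finite-dimensional spaces, with $\mathcal U$ Euclidean. An inner iteration consists of linear maps $B:\mathcal U\to\mathcal Y$, $R:\mathcal Y\to\mathcal Y$, and $C:\mathcal Y\to\mathcal U$. A *sweep* with input $v$ replaces $y$ by $Ry+Bv$, and $Cy$ is the current approximation to $Hv$. Starting from zero, $n$ sweeps produce $H_nv$, where

$$H_n=C(I+R+\dots+R^{n-1})B,\qquad H_0=0 .$$

Put $D_n=H_n-H$.

Fix $\Gamma\ge1$ and $0<\rho<1$. Let $\Sigma\subset(0,1]$ be compact and nonempty, and let $\mu=\min\Sigma$. The class $\mathcal P(\Sigma)$ consists of all problems $(R,B,C,b)$ for which $H$ is symmetric with spectrum in $\Sigma$ and

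$$\|D_n\|\le\Gamma\rho^n,\qquad n\ge1. \tag{2.1}$$

The $D_n$ need not be symmetric. We write $u_*=H^{-1}b$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\Gamma$ and $\rho$.

A *method with $N$ sweeps* sets $g_0=b$ and $y_0=0$. For $k=1,\dots,N$ it computes

$$v_k=\sum_{j<k}X_{kj}g_j,\qquad y_k=R\sum_{j<k}Y_{kj}y_j+Bv_k,\qquad g_k=Cy_k. \tag{2.2}$$

It returns a vector $u\in\operatorname{span}\{g_0,\dots,g_N\}$.

The scalar coefficients may depend on the problem in any way. Hence (2.2) includes conjugate gradients, FOM, and truncated FOM with products $H_nv$ under any relaxation rule. It also includes restarts, warm starts, recycling, and Krylov acceleration of the inner iteration.

Let $\mathcal N(\Sigma,\epsilon)$ be the least $N$ such that every problem in $\mathcal P(\Sigma)$ admits a method with $N$ sweeps and $\|b-Hu\|\le\epsilon\|b\|$.

Bold letters $\mathbf v,\mathbf g,\mathbf f$ denote sequences of vectors, with $\|\mathbf v\|^2=\sum_k\|v_k\|^2$. Scalar matrices act on the index $k$, and operators act on each entry. Put $v_0=0$, and let $e_0$ be the coordinate vector of index $0$. Since $CR^nB=D_{n+1}-D_n$ and $D_0=-H$, summation by parts in (2.2) gives

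$$\mathbf g=e_0b+H\mathbf v+\sum_{n\ge1}Y^{n-1}(I-Y)D_n\mathbf v,\qquad \mathbf v=X\mathbf g. \tag{2.3}$$

### 2.2. The parareal approximation

Consider the distributed control problem of [5] for $z_t-\Delta z=v$ on $(0,t_f)$, with homogeneous Dirichlet conditions. Space is discretized by finite elements. The fine and the coarse propagator are both backward Euler. The control is piecewise constant in time. The state is piecewise linear in time, and its parareal approximations may jump at the coarse points $T_k$.

The weights in the cost functional are

$$\gamma\int_0^{t_f}\|v\|_{L^2}^2\,dt\qquad\text{and}\qquad\alpha\int_0^{t_f}\|z\|_{L^2}^2\,dt+\beta\|z(t_f)\|_{L^2}^2 ,$$

with $\gamma>0$ and $\alpha,\beta\ge0$. We absorb them into the control-to-state matrix $S$, so that the reduced Hessian becomes $I+S^TS$. Put

$$\kappa_0=1+\frac{t_f(\alpha t_f+\beta)}{\gamma},\qquad H=\frac{I+S^TS}{\kappa_0}.$$

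A parareal iteration on the coarse values has the form $Z\mapsto R_1Z+B_1v$. The local fine solves then give the weighted state $S_0v+C_1Z$. After $n$ iterations from $Z=0$, this state is $S_nv$, where $S_n=S_0+C_1\sum_{i<n}R_1^iB_1$.

We let a sweep consist of one forward and one adjoint parareal iteration. It maps $y=(Z,P,g)$ to $(Z',P',g')$, where

$$\begin{aligned}Z'&=R_1Z+B_1v, & z&=S_0v+C_1Z',\\ P'&=R_1^TP+C_1^Tz, & g'&=(v+S_0^Tz+B_1^TP')/\kappa_0 .\end{aligned} \tag{2.4}$$

The output is $Cy=g$. The following variant of [5, Theorem 3.5] has no factor depending on the number of coarse intervals.

**LEMMA 2.1.** *The spectrum of $H$ lies in $[1/\kappa_0,1]$, and the sweep (2.4) satisfies (2.1) with $\Gamma=400$ and $\rho=1/3$.*

*Proof.* Expand the state in $L^2$-orthonormal discrete eigenfunctions. Let $\phi$ be one coefficient, and let $\hat v$ be the corresponding coefficient of the control. Backward Euler is contractive, so $\max|\phi|^2\le t_f\int|\hat v|^2$.

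The parareal iterates satisfy

$$\max_k|\phi^n(T_k)-\phi(T_k)|\le0.3^n\max_k|\phi(T_k)|;$$

see [7], [12, Lemma 4.3], and [5, (3.14)]. By contractivity, the same error bound holds between the coarse points. Summing over the modes with Bessel's inequality gives

$$\|S\|^2\le\kappa_0-1,\qquad\|S_n-S\|\le0.3^n\sqrt{\kappa_0}.$$

Put $\Delta_0=S_1$ and $\Delta_i=S_{i+1}-S_i$ for $i\ge1$. Then $\|\Delta_i\|\le2\cdot0.3^i\sqrt{\kappa_0}$, and (2.4) yields $\kappa_0H_n=I+\sum_{i+j<n}\Delta_i^T\Delta_j$. Therefore

$$\|D_n\|\le4\sum_{m\ge n}(m+1)0.3^m\le4\cdot3^{-n}\sum_{m\ge0}(m+1)0.9^m=400\cdot3^{-n}.\qquad\square$$

## 3. The total number of sweeps

### 3.1. The cost of a residual polynomial

For $\theta\in\mathbb C\setminus\Sigma$ let

$$\delta(\theta)=\operatorname{dist}(\theta,\Sigma),\qquad w(\theta)=\log\big(2+1/\delta(\theta)\big).$$

Let $0<\epsilon<1$. A complex polynomial $p$ is *admissible* if $p(0)=1$ and $|p|\le\epsilon/2$ on $\Sigma$. Define

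$$W(p,\epsilon)=\frac1{2\pi}\int_0^{2\pi}\sum_{p(\theta)=\epsilon e^{it}}w(\theta)\,dt,\qquad W(\Sigma,\epsilon)=\inf_{p\ \text{admissible}}W(p,\epsilon). \tag{3.1}$$

Equivalently, $W(p,\epsilon)$ is $\deg p$ times the mean of $w$ with respect to the equilibrium measure of the lemniscate $|p|=\epsilon$. Our main result is the following.

**THEOREM 3.1.** *For every nonempty compact $\Sigma\subset(0,1]$ and $0<\epsilon\le\mu/2$,*

$$\mathcal N(\Sigma,\epsilon)+\log(1/\epsilon)\asymp W(\Sigma,\epsilon),$$

*with constants depending only on $\Gamma$ and $\rho$. The upper bound is attained by a method whose coefficients depend only on $\Sigma$, $\epsilon$, $\Gamma$, and $\rho$.*

The term $\log(1/\epsilon)$ is the cost of one accurate product, such as a final check of the residual. The proof occupies the rest of this section.

We often use the polynomials $q=p/\epsilon-e^{it}$, which satisfy $\frac12\le|q|\le\frac32$ on $\Sigma$. By Jensen's formula,

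$$\frac1{2\pi}\int_0^{2\pi}\log|q(x)|\,dt=\log^+\frac{|p(x)|}{\epsilon}. \tag{3.2}$$

**LEMMA 3.2.** *For admissible $p$, we have $W(p,\epsilon)\ge(\log2)\deg p$ and $W(p,\epsilon)\ge\log(1/\epsilon)$. Moreover, $W(\Sigma,\epsilon^m)\le mW(\Sigma,\epsilon)$ for every integer $m\ge1$.*

*Proof.* The first bound holds because $w\ge\log2$. For $a\in\Sigma$,

$$\frac{|q(0)|}{|q(a)|}=\prod_{q(\theta)=0}\frac{|\theta|}{|\theta-a|}\le\prod_{q(\theta)=0}e^{w(\theta)} .$$

Taking logarithms and using (3.2) gives the second bound. Finally, $p^m$ is admissible for $\epsilon^m$, and $W(p^m,\epsilon^m)=mW(p,\epsilon)$. $\square$

### 3.2. A short recurrence with one sweep per step

We first give a method that uses only $\mu$. It supplies an a priori bound needed later. The outer iteration is Nesterov's [14], and each sweep starts from a damped third-order extrapolation. Put

$$\omega=10^{-4}/\Gamma,\qquad s=\sqrt{\omega\mu},\qquad\vartheta=\frac{1-s}{1+s}.$$

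---

**ALGORITHM 1.** Set $x_0=v_0=0$, and set $y_k=\hat y_k=0$ for $k<0$. For $k=0,1,\dots$:

1. $\hat y_k=\sum_{i=1}^3(-1)^{i+1}\binom3i\big[y_{k-i}-(2/3)^i(y_{k-i}-\hat y_{k-i})\big]$.
2. $y_k=R\hat y_k+Bv_k$.
3. $x_{k+1}=v_k+\omega(b-Cy_k)$.
4. $v_{k+1}=x_{k+1}+\vartheta(x_{k+1}-x_k)$.

---

**THEOREM 3.3.** *If $\rho\le1/3$, then on every problem in $\mathcal P(\Sigma)$ Algorithm 1 satisfies*

$$\|v_k-u_*\|\lesssim s^{-4}(1+s/2)^{-k}\|u_*\|.$$

*For every $\rho<1$ and $\epsilon\le\mu/2$,*

$$\mathcal N(\Sigma,\epsilon)\lesssim\mu^{-1/2}\log(1/\epsilon). \tag{3.3}$$

*Proof.* We use generating functions, such as $v(z)=\sum_kv_kz^k$, and estimate on the disk $|z|\le r:=1+s/2$. Note that $r\le1.01$ and $\vartheta r^2\le1$.

*First part (the inner iteration).* Step 1 says that $\hat y=(1-\psi)y$, where

$$\psi(z)=\Big(\frac{1-z}{1-2z/3}\Big)^3.$$

On the disk, $|\psi|\le1.75$ and $|1-2z/3|^{-3}\le29$. Let $f_k=Cy_k-Hv_k$ and $\eta=(1-z)^3v$. As in (2.3),

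$$f=\mathcal D(z)\eta,\qquad\mathcal D(z)=(1-2z/3)^{-3}\sum_{n\ge1}(1-\psi)^{n-1}D_n .$$

By (2.1), $\|\mathcal D(z)\|\le29\cdot4\Gamma=116\Gamma$.

*Second part (the outer iteration).* Put $\chi_a(z)=1-(1-a)z(1+\vartheta-\vartheta z)$. Steps 3 and 4 show that $E(z)=\sum_k(v_k-u_*)z^k$ satisfies

$$\chi_{\omega H}(z)E=-(1-\vartheta z)u_*-\omega z(1+\vartheta-\vartheta z)f. \tag{3.4}$$

On the disk, $|z(1+\vartheta-\vartheta z)|\le3$.

Let $a\in[s^2,1]$. Then $\chi_a(z)=(1-\xi z)(1-\bar\xi z)$, where

$$|\xi|^2=\vartheta(1-a),\qquad|1-\xi|^2=a,\qquad t:=\operatorname{Re}\xi=\frac{1-a}{1+s}.$$

Let $m_1\le m_2$ be the moduli of the two factors. Since $r|\xi|\le\sqrt{1-a}$, we have $a/2\le m_1\le2$. Hence

$$|1-z|\le m_1+r\sqrt a\le(1+r)\sqrt{2m_1}.$$

Also $m_2\ge|1-tz|\ge1-tr\ge(1-t)/2$, so that

$$|1-z|\le|1-tz|+r(1-t)\le(1+2r)m_2 .$$

It follows that $|1-z|^3\le25|\chi_a(z)|$ and $|\chi_a(z)|\ge s^4/4$.

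*Third part (the coupled iteration).* Substitute (3.4) and $f=\mathcal D\eta$ into $\eta=(1-z)^2u_*+(1-z)^3E$. This gives

$$(I+\mathcal T(z))\eta=\big[(1-z)^2I-(1-\vartheta z)(1-z)^3\chi_{\omega H}^{-1}\big]u_*,$$

where $\mathcal T$ is analytic and $\|\mathcal T\|\le25\cdot3\cdot116\,\omega\Gamma=0.87$.

Thus the formal series $\eta$ is analytic on the closed disk, and $\|\eta\|\lesssim\|u_*\|$ there. By (3.4), $\|E\|\lesssim s^{-4}\|u_*\|$. Cauchy's estimate gives the first assertion, and (3.3) follows for $\rho\le1/3$.

For larger $\rho$, treat $n$ consecutive sweeps with the same input as one, where $\rho^n\le1/3$. $\square$

**REMARK 3.4.** By Lemma 2.1, Algorithm 1 solves the control problem with one forward and one adjoint parareal iteration per step, and with a fixed number of stored vectors. For $\epsilon\le1/(2\kappa_0)$ it takes $O(\sqrt{\kappa_0}\log(1/\epsilon))$ steps. The constant is independent of the mesh, of both time steps, and of the number of coarse intervals.

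For matrices of the form $I+S^TS$, a scaled augmented system is another route to a square-root rate; cf. [15]. Theorem 3.3 needs no such factorization.

### 3.3. The upper bound

Here we allow complex coefficients. Separating real and imaginary parts turns a complex method into a real one with twice as many sweeps.

The first lemma shows that warm starts can shape the errors of a sequence of products by any triangular contraction. The price is the logarithm of its determinant.

**LEMMA 3.5.** *Let $L$ be a $d\times d$ lower triangular matrix with positive diagonal and $\|L\|\le1$. Given $v_0,\dots,v_{d-1}$ one at a time, we can compute $Hv_k+f_k$ before $v_{k+1}$ is known, in such a way that*

$$\|\mathbf f\|\le\tfrac14\|L\mathbf v\|.$$

*The total number of sweeps is $\lesssim d+\log(1/\det L)$.*

*Proof.* Write $L=\Lambda(I-Y)$, where $\Lambda=\operatorname{diag}(\ell_k)$ and $Y$ is strictly lower triangular. Then $\ell_k\le1$ and $\|\Lambda Y\|\le2$.

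Let $\eta=\sqrt{1-\rho}/(8\Gamma)$, and let $n_k$ be the least integer with $\rho^{n_k/2}\le\eta\ell_k$. Obtain $y_k$ by $n_k$ sweeps with input $v_k$, starting from $\sum_{j<k}Y_{kj}y_j$. The sum of the $n_k$ obeys the stated bound.

Put $f_k^{(m)}=CR^my_k+D_mv_k$, so that $f_k=f_k^{(0)}$. Substituting the definition of $y_k$ gives

$$f_k^{(m)}=\big(Y\mathbf f^{(m+n_k)}\big)_k+D_{m+n_k}\big((I-Y)\mathbf v\big)_k .$$

By induction on $k$, $f_k^{(m)}=O(\rho^m)$. Hence $F^2=\sum_{m\ge0}\rho^{-m}\|\mathbf f^{(m)}\|^2$ is finite.

In this weighted norm, the shift of $m$ by $n_k$ contributes a factor $\rho^{n_k/2}\le\eta\ell_k$ to row $k$. Together with (2.1), this gives

$$F\le\eta\|\Lambda Y\|F+\frac{\Gamma\eta}{\sqrt{1-\rho}}\|L\mathbf v\|\le\tfrac14F+\tfrac18\|L\mathbf v\| .$$

Since $\|\mathbf f\|\le F$, the lemma follows. $\square$

The matrix $L$ will be the change of basis between two families of orthogonal polynomials. For a polynomial $P$, write $P_a(x)=(P(x)-P(a))/(x-a)$.

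**LEMMA 3.6.** *Let $p$ be admissible of degree $d$, and let $W=W(p,\epsilon)$. There exist $q=p/\epsilon-e^{it}$ and two Hilbert norms $\|\cdot\|_\circ\le\|\cdot\|_*$ on the polynomials of degree less than $d$ such that:*

*(i) $\|P_a\|_\circ\le2\|P\|_*$ and $\|q_a\|_\circ\le\frac32\sqrt d$ for $a\in\Sigma$;*

*(ii) $\sqrt d\,|P(a)|\le\|P\|_*$ for $a\in\Sigma\cup\{0\}$;*

*(iii) the determinant of the form $\|\cdot\|_*^2$ relative to $\|\cdot\|_\circ^2$ is at most $e^{cW}$, where $c$ is an absolute constant.*

*Proof. First part (choice of $t$).* Let $\theta_j$ be the zeros of $q$, and let $\delta_j=\delta(\theta_j)$. As $t$ varies, the zeros trace the lemniscate with speeds $1/|q'(\theta_j)|$. A horizontal or vertical line meets the lemniscate in at most $2d$ points. Hence

$$\int_0^{2\pi}\sum_j\frac{dt}{|q'(\theta_j)|(1+|\theta_j|^2)}=\int_{|p|=\epsilon}\frac{|d\theta|}{1+|\theta|^2}\le4\pi d .$$

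We have $1+|\theta_j|^2\le2(1+\delta_j)^2$. By Markov's inequality, there is therefore a $t$ for which the zeros are simple and

$$\sum_jw(\theta_j)\le3W,\qquad|c_j|\le12d,\quad\text{where } c_j=\frac1{q'(\theta_j)(1+\delta_j)^2}.$$

*Second part (the norms).* Define

$$\|P\|_\circ^2=\sum_j\delta_j^2|P(\theta_j)|^2,\qquad\xi_j=(1+1/\delta_j)^2\delta_jP(\theta_j).$$

Then $|\xi_j|\ge\max(1,\delta_j)|P(\theta_j)|$. Lagrange's formula reads

$$P(a)=q(a)\sum_j\frac{c_j\delta_j}{a-\theta_j}\,\xi_j . \tag{3.5}$$

Call $j$ *near* if $\delta_j\le d^{-1/2}$, and *far* otherwise. For $a\in\Sigma$, the near terms contribute at most $18d^{3/2}\|\xi_{\rm near}\|$ to (3.5).

For the far terms, let $h=1/(4\sqrt d)$. Choose at most $4\sqrt d+1$ points $a_l\in\Sigma$ such that every $a\in\Sigma$ is within $h$ of one of them. If $|a-a_l|\le h$, the far part of the sum in (3.5) equals

$$\sum_{n\ge0}\Big(\frac{a_l-a}h\Big)^n\phi_{ln}(\xi),\qquad\phi_{ln}(\xi)=\sum_{j\ \rm far}\frac{c_j\delta_jh^n}{(a_l-\theta_j)^{n+1}}\,\xi_j .$$

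The functional $\phi_{ln}$ has norm at most $12d^{3/2}4^{-n}$. The squared modulus of the series is at most $2\sum_n2^n|\phi_{ln}(\xi)|^2$. Consequently (ii) holds for

$$\|P\|_*^2=\|\xi\|^2+648d^4\|\xi_{\rm near}\|^2+9d\sum_{l,n}2^n|\phi_{ln}(\xi)|^2+d|P(0)|^2 .$$

Since $\delta_j\le|\theta_j-a|$ for $a\in\Sigma$, we have

$$\|P_a\|_\circ\le\Big(\sum_j|P(\theta_j)|^2\Big)^{1/2}+\sqrt d\,|P(a)|\le2\|P\|_* .$$

In the same way, $\|q_a\|_\circ\le\sqrt d\,|q(a)|$. This proves (i).

*Third part (the determinant).* For any $a\in\Sigma$,

$$\Big|\frac{q(0)}{\theta_j}\Big|=\frac{|q(a)|}{|a-\theta_j|}\prod_{i\ne j}\frac{|\theta_i|}{|a-\theta_i|}\le\frac{3e^{3W}}{2\delta_j}.$$

By (3.5), $|P(0)|\le18d^{3/2}e^{3W}\|\xi\|$.

Adding $|\phi(\xi)|^2$ to a form that dominates $\|\xi\|^2$ multiplies its determinant by at most $1+\|\phi\|^2$. So the logarithm of the determinant in (iii) is at most

$$\begin{aligned}&4\sum_j\log(1+1/\delta_j)+\sum_{j\ \rm near}\log(1+648d^4)\\&\qquad+\sum_{l,n}\log(1+1296d^48^{-n})+\log(1+324d^4e^{6W}).\end{aligned}$$

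The first two terms are $O(W)$, because $\log d\le2w(\theta_j)$ for near $j$. The third is $O(\sqrt d\log^2(2d))$, hence $O(d)$. Since $d\le W/\log2$, the last two terms are also $O(W)$. $\square$

**THEOREM 3.7.** *Let $\epsilon\le1/2$ and let $p$ be admissible. There is a method with fixed coefficients and $\lesssim W(p,\epsilon)$ sweeps that achieves $\|u-u_*\|\le6\epsilon\|u_*\|$ on every problem in $\mathcal P(\Sigma)$.*

*Proof.* Let $P_k^\circ$ and $P_k^*$, $0\le k<d$, be the orthonormal polynomials of the two norms, with degree $k$ and positive leading coefficients. Write $P_k^*=\sum_{j\le k}L_{kj}P_j^\circ$.

Then $\|L\|\le1$, and $(\det L)^{-2}$ is the determinant in Lemma 3.6(iii). Hence Lemma 3.5 requires $\lesssim W(p,\epsilon)$ sweeps.

We construct vectors $v[P]$ and $f[P]$ that depend linearly on the polynomial $P$. Start with $v[1]=0$. Suppose $v[\cdot]$ is known up to degree $k<d$. Use Lemma 3.5 to compute $Hv[P_k^\circ]+f[P_k^\circ]$, and extend $v[\cdot]$ to degree $k+1$ by

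$$v[xP]=Hv[P]+f[P]-P(0)b,\qquad\deg P\le k .$$

The output is $u=v[q]/q(0)$.

Let a subscript $e$ denote the component along a unit eigenvector $e$ of $H$ with eigenvalue $a$. Since $(xP)_a=P+aP_a$, induction on the degree gives

$$v_e[P]=(P(0)-P(a))u_{*,e}+f_e[P_a],\qquad\deg P\le d. \tag{3.6}$$

On polynomials of degree less than $d$, the functional $f_e$ has norm $\|\mathbf f_e\|$ with respect to $\|\cdot\|_\circ$. The functional $v_e$ has norm $\|L\mathbf v_e\|$ with respect to $\|\cdot\|_*$. Apply Lemma 3.6(i) and (ii) to (3.6), and sum the squares over an orthonormal eigenbasis. This gives

$$\|L\mathbf v\|\le2d^{-1/2}\|u_*\|+2\|\mathbf f\| .$$

Together with Lemma 3.5, it yields $\|\mathbf f\|\le d^{-1/2}\|u_*\|$. Taking $P=q$ in (3.6), we obtain

$$\|v[q]-q(0)u_*\|\le\tfrac32\|u_*\|+\tfrac32\sqrt d\,\|\mathbf f\|\le3\|u_*\| .$$

Finally, $|q(0)|\ge1/(2\epsilon)$. $\square$

### 3.4. The lower bound

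We construct a problem, on a truncated Fock space, in which each inner error points in a new direction. The norm of a residual then bounds a quadratic form in the coefficients of the method, and we compare determinants.

Two ideas are adapted from robust control [19]. Feeding the output back to the input resembles the main loop theorem. The determinant comparison is a finite analogue of Bode's sensitivity integral.

**THEOREM 3.8.** *For every $N\ge1$ there is a problem in $\mathcal P(\Sigma)$, with $\|b\|=1$, that has the following property. Suppose a method with $N$ sweeps produces a vector $r\in b+\operatorname{span}\{g_1,\dots,g_N\}$, and $2(N+1)\|r\|<\epsilon<1$. Then*

$$W(\Sigma,\epsilon)\le(N+1)\log\frac8{\rho^2(1-\rho^2)} .$$

*Proof. First part (measures on $\Sigma$).* Let $\nu_0$ be the uniform probability measure on $N+1$ points of $\Sigma$ that maximize the modulus of the Vandermonde determinant. If $\Sigma$ has fewer points, use all of them. The Lagrange polynomials of these points are bounded by $1$ on $\Sigma$. Therefore

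$$\max_\Sigma|P|^2\le(N+1)^2\int|P|^2d\nu_0,\qquad\deg P\le N. \tag{3.7}$$

Let $\nu$ be the image of Lebesgue measure on $[0,1]$ under a nearest-point map $\pi:[0,1]\to\Sigma$. If $a_*\in\Sigma$ is nearest to $\theta$, then $|\theta-\pi(x)|\le\delta(\theta)+2|x-a_*|$. Hence

$$\int\frac{d\nu(a)}{|\theta-a|^2}\ge\int_0^1\frac{dx}{(\delta(\theta)+2x)^2}=\frac1{\delta(\theta)(\delta(\theta)+2)}. \tag{3.8}$$

By Carathéodory's theorem, some finitely supported probability measure $\nu_1$ on $\Sigma$ has the same moments as $\nu$ up to degree $2N$.

*Second part (the problem).* Let $\mathcal U=\bigoplus_{m=0}^N\mathcal U_m$, where $\mathcal U_m$ is the $L^2$ space of functions of $(a_0,n_1,a_1,\dots,n_m,a_m)$. The variable $a_0$ carries the measure $\nu_0$, and the other $a_i$ carry $\nu_1$. Each $n_i$ carries counting measure on $\{1,\dots,N\}$.

Let $H$ multiply by the last variable $a_m$, and let $b=1\in\mathcal U_0$. For $1\le n\le N$, define the isometry $J_n:\mathcal U_m\to\mathcal U_{m+1}$ by

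$$(J_nu)(\dots,n_{m+1},a_{m+1})=u(\dots)\,\mathbf 1_{\{n_{m+1}=n\}},$$

and let $J_n=0$ on $\mathcal U_N$. Put $H_n=H+\rho^nJ_n$ for $1\le n\le N$, and $H_n=H$ for $n>N$.

To realize these operators by an inner iteration, take $\mathcal Y=\mathcal U^{N+1}$ and $Bv=(v,0,\dots,0)$. Let $R$ be the right shift, and let $C(y^0,\dots,y^N)=\sum_n(H_{n+1}-H_n)y^n$. This problem belongs to $\mathcal P(\Sigma)$.

*Third part (the norm of $r$).* Let $X$ and $Y$ be the strictly lower triangular coefficient matrices of the method, of order $N+1$. Write $r=o^T\mathbf g$, where $o^Te_0=1$. Put

$$Z=I-Y,\qquad T(a)=(I-aX)^{-1},\qquad G(a)=XT(a),\qquad p(a)=o^TT(a)e_0 .$$

Then $T$, $G$, and $p$ are polynomials in $a$ of degree at most $N$, and $p(0)=1$. Solving (2.3) level by level shows that the component of $r$ in $\mathcal U_m$ is

$$o^TT(a_m)\,\big[(\rho Y)^{n_m-1}\rho ZG(a_{m-1})\big]\cdots\big[(\rho Y)^{n_1-1}\rho ZG(a_0)\big]e_0 . \tag{3.9}$$

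A product of more than $N$ strictly lower triangular factors vanishes. So the restrictions $m\le N$ and $n_i\le N$ omit only zero terms.

Define Hermitian forms on $\mathbb C^{N+1}$ by

$$Q_0(z)=\int|o^TT(a)z|^2d\nu,\qquad Q_{i+1}(z)=\rho^2Q_i(Yz)+\rho^2\int Q_i(ZG(a)z)\,d\nu .$$

The sum $Q=\sum_iQ_i$ is finite, and it satisfies

$$Q(z)=Q_0(z)+\rho^2Q(Yz)+\rho^2\int Q(ZG(a)z)\,d\nu . \tag{3.10}$$

Every word in the letters $\rho Y$ and $\rho ZG(\cdot)$ occurs exactly once in (3.9), between $o^TT(a_m)$ and $\rho ZG(a_0)e_0$. Since $\nu_1$ and $\nu$ have the same moments up to degree $2N$,

$$\|r\|^2=\int\Phi\,d\nu_0,\qquad\Phi(a)=|p(a)|^2+\rho^2Q(ZG(a)e_0).$$

The function $\Phi$ is a sum of squared moduli of polynomials of degree at most $N$. By (3.7) and the hypothesis,

$$\Phi(a)<\epsilon^2/4,\qquad a\in\Sigma. \tag{3.11}$$

In particular, $p$ is admissible.

Now add a small positive multiple of $\|z\|^2$ to $Q_0$, and redefine $Q$ and $\Phi$ accordingly. Then $Q$ is positive definite, while (3.10) and (3.11) remain true.

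*Fourth part (feedback).* Fix $\zeta$ with $|\zeta|=\epsilon$, and put

$$\tilde X=X(I-e_0o^T/\zeta)^{-1},\qquad\tilde G(a)=\tilde X(I-a\tilde X)^{-1}.$$

The matrix determinant lemma gives $\det(I-a\tilde X)=(\zeta-p(a))/(\zeta-1)$. Hence the nonzero eigenvalues of $\tilde X$ are the reciprocals of the roots $\theta_j$ of $p=\zeta$, with multiplicity.

By the Sherman–Morrison formula,

$$\tilde G(a)=G(a)+\frac{G(a)e_0\,o^TT(a)}{\zeta-p(a)} .$$

For $a\in\Sigma$, (3.11) gives $\rho\,Q(ZG(a)e_0)^{1/2}<\epsilon/2<|\zeta-p(a)|$. Therefore

$$\rho\,Q(Z\tilde G(a)z)^{1/2}\le\rho\,Q(ZG(a)z)^{1/2}+|o^TT(a)z| .$$

We square, integrate, and use (3.10) to obtain

$$\frac{\rho^2}2\int Q(Z\tilde G(a)z)\,d\nu\le Q(z)-\rho^2Q(Yz).$$

Every Hermitian form satisfies

$$Q((I-\rho^2Y)z)-\rho^2Q(Zz)=(1-\rho^2)\big(Q(z)-\rho^2Q(Yz)\big).$$

With $c=(1-\rho^2)/2$, it follows that

$$\mathcal A(z):=Q(Zz)+c\int Q(Z\tilde G(a)z)\,d\nu\le\rho^{-2}Q((I-\rho^2Y)z). \tag{3.12}$$

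*Fifth part (determinants).* Choose a basis $z_0,\dots,z_N$ that is orthonormal for $Q(Z\,\cdot)$ and in which $\tilde X$ is upper triangular. Both $Z$ and $I-\rho^2Y$ have determinant $1$. So in this basis, the form on the right of (3.12) has determinant $\rho^{-2(N+1)}$.

The determinant of $\mathcal A$ is the product over $j$ of the minima of $\mathcal A$ on $z_j+\operatorname{span}\{z_i:i<j\}$. On that set, the $j$th coordinate of $z$ is $1$, and that of $\tilde G(a)z$ is $\tilde G_{jj}(a)$. The nonzero diagonal entries of $\tilde G(a)$ are the numbers $1/(\theta_j-a)$. Consequently

$$\prod_j\Big(1+c\int\frac{d\nu(a)}{|\theta_j-a|^2}\Big)\le\rho^{-2(N+1)} . \tag{3.13}$$

By (3.8), the $j$th factor is at least $\frac c4e^{w(\theta_j)}$. There are at most $N$ factors. Taking logarithms and averaging over $\zeta$ completes the proof. $\square$

*Proof of Theorem 3.1.* Apply Theorem 3.7 with $\epsilon^4$ in place of $\epsilon$. The residual is at most $6\epsilon^4\|b\|/\mu\le\epsilon\|b\|$. By Lemma 3.2,

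$$\mathcal N(\Sigma,\epsilon)+\log(1/\epsilon)\lesssim W(\Sigma,\epsilon).$$

For the converse, let $n$ be the least integer with $\rho^n\le\epsilon^2$, and let $N=\mathcal N(\Sigma,\epsilon)+n$. Take the problem of Theorem 3.8 for this $N$.

Some method with $\mathcal N(\Sigma,\epsilon)$ sweeps returns $u$ with $\|b-Hu\|\le\epsilon$. Then $\|u\|\le(1+\epsilon)/\mu\le1/\epsilon$. Another $n$ sweeps produce $r=b-H_nu$, and $\|r\|\le2\epsilon$.

By (3.3), $N\lesssim\epsilon^{-1/2}\log(1/\epsilon)$. Hence there is $\epsilon_0=\epsilon_0(\Gamma,\rho)\in(0,1)$ such that $4(N+1)\epsilon<\epsilon^{1/3}$ whenever $\epsilon\le\epsilon_0$. For such $\epsilon$, Theorem 3.8 gives

$$W(\Sigma,\epsilon')\lesssim\mathcal N(\Sigma,\epsilon)+\log(1/\epsilon),\qquad\epsilon^{1/3}\le\epsilon'<1 . \tag{3.14}$$

It remains to use $W(\Sigma,\epsilon)\le3W(\Sigma,\epsilon^{1/3})$.

If $\epsilon>\epsilon_0$, apply (3.14) with tolerance $\epsilon_0^3$ and with $\epsilon'=\epsilon$. Since $\mu>\epsilon_0$, (3.3) gives $W(\Sigma,\epsilon)\lesssim1\lesssim\log(1/\epsilon)$. $\square$

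## 4. Examples

Let $d(\Sigma,\epsilon)$ be the least degree of an admissible polynomial. This is the classical count of exact products for a residual reduction of $\epsilon/2$. We compare it with $W(\Sigma,\epsilon)$.

We use the elementary formula

$$\prod_{l\le J,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(J-i)!\,(J+i)!}{2\,(J!)^2}\ge\frac12\Big(1+\frac iJ\Big)^i\ge\frac12e^{i^2/(2J)},\qquad1\le i\le J. \tag{4.1}$$

**LEMMA 4.1.** *Let $a_1,\dots,a_J\in\Sigma$ be such that $i^2a_i$ is nonincreasing. If $p$ is admissible and $|\lambda|\le a_J/2$, then*

$$W(p,\epsilon)\ge\frac J2\log\frac{|p(\lambda)|}\epsilon .$$

*Proof.* Write

$$F(\theta)=\prod_{i=1}^J\frac{\theta-\lambda}{\theta-a_i}=1+\sum_{i=1}^J\frac{c_i}{\theta-a_i}.$$

The hypotheses give $|1-a_l/a_i|\ge|1-i^2/l^2|$ and $J|\lambda|/a_i\le i^2/(2J)$. By (4.1),

$$|c_i|=\frac{a_i|1-\lambda/a_i|^J}{\prod_{l\ne i}|1-a_l/a_i|}\le2a_i\le\frac2{i^2}.$$

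Hence $|F(\theta)|\le1+4/\delta(\theta)\le e^{2w(\theta)}$. The product of $F$ over the zeros of $q$ equals $q(\lambda)^J/\prod_iq(a_i)$. Take logarithms and average over $t$, using (3.2). $\square$

**Example 1. An interval.** Let $\Sigma=[1/\kappa,1]$ and $\epsilon\le1/(2\kappa)$. Apply Lemma 4.1 with $a_i=i^{-2}$, $J=\lfloor\sqrt\kappa\rfloor$, and $\lambda=0$. Together with (3.3) and Theorem 3.1, this gives

$$W(\Sigma,\epsilon)\asymp\sqrt\kappa\log(1/\epsilon).$$

This is the order of the Chebyshev bound for exact products, and the short recurrence of Section 3.2 attains it.

**Example 2. Algebraically decaying eigenvalues.** Such spectra arise from compact operators, and exact Krylov methods converge superlinearly on them. Much or all of that gain is lost when sweeps are counted.

**THEOREM 4.2.** *Let $\Sigma=\{j^{-\sigma}:1\le j\le k\}$, with $\sigma>0$ and $k\ge2$. Put $\kappa=k^\sigma$ and $n=\kappa^{1/(\sigma+2)}$, and let $\epsilon\le1/(2\kappa)$. With constants that may also depend on $\sigma$,*

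$$n\lesssim d(\Sigma,\epsilon)\lesssim n\log(1/\epsilon),$$

*and:*

*(a) if $\sigma\le2$, then $W(\Sigma,\epsilon)\asymp\sqrt\kappa\log(1/\epsilon)$;*

*(b) if $\sigma\ge2$, then $n^2\lesssim W(\Sigma,\epsilon)\lesssim n^2\log^3(1/\epsilon)$.*

*Proof. First part (upper bounds).* The upper bound in (a) follows from (3.3) and Theorem 3.1.

The interval $[1/\kappa,n^{-\sigma}]$ has endpoint ratio $n^2$. Let $p$ be the product of $\prod_{j\le n}(1-j^\sigma x)$ and the lowest-degree Chebyshev residual polynomial that is at most $\epsilon/2$ in modulus on this interval. Then $p$ is admissible, of degree $d\lesssim n\log(1/\epsilon)$.

All zeros of $p$ are at least $1/\kappa$, so $|p'|\le d(3\kappa)^d$ on $|z|\le2$. On the lemniscate we thus have $\delta\ge\epsilon/(2d(3\kappa)^d)$, and hence $w\lesssim d\log(1/\epsilon)$. This gives the upper bound in (b).

*Second part (lower bound in (a)).* Set $j_1=1$ and $j_{i+1}=\lceil j_i(1+1/i)^{2/\sigma}\rceil$. The sequence $j_ii^{-2/\sigma}$ is nondecreasing, with increments at most $(i+1)^{-2/\sigma}$. It is therefore bounded for $\sigma<2$, and it equals $1$ for $\sigma=2$.

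So the number $J$ of indices with $j_i\le k$ satisfies $J\gtrsim k^{\sigma/2}=\sqrt\kappa$. Apply Lemma 4.1 with $a_i=j_i^{-\sigma}$ and $\lambda=0$.

*Third part (remaining lower bounds).* Let $m=\lfloor(k/2)^{\sigma/(\sigma+2)}\rfloor$, so that $m\asymp n$. Now set $j_1=k$ and $j_{i+1}=\lfloor j_i(1+1/i)^{-2/\sigma}\rfloor$.

For $i\le m$, the sequence $j_ii^{2/\sigma}$ is nonincreasing and at least $k-i^{1+2/\sigma}\ge k/2$. Thus the points $x_i=j_i^{-\sigma}$ lie in $\Sigma$, the ratios $x_i/i^2$ are nondecreasing, and $x_m\le m^{-\sigma}$.

By (4.1), the Lagrange polynomials of $x_1,\dots,x_m$ have modulus at most $2$ at the origin. So the interpolant of an admissible $p$ at these points has modulus at most $m\epsilon\le1/2$ there. Since $p(0)=1$, we get $\deg p\ge m$.

By Hermite's remainder formula,

$$\frac12\le\Big|\frac1{2\pi i}\oint_{|z|=3x_m}\frac{p(z)}z\prod_{l=1}^m\frac{x_l}{x_l-z}\,dz\Big|\le2^{-m}\max_{|z|=3x_m}|p(z)| .$$

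Hence $|p(\lambda)|/\epsilon\ge2^m$ for some $\lambda$ with $|\lambda|\le3m^{-\sigma}$.

If $\sigma\ge2$ and $m\ge3$, Lemma 4.1 applies to this $\lambda$ with $a_i=i^{-\sigma}$ and $J=\lfloor m/3\rfloor$. It gives $W(p,\epsilon)\gtrsim m^2$. For $m<3$, the bound follows from $W(p,\epsilon)\ge\log2$. $\square$

For instance, take $\sigma=2$ and $\epsilon=1/(2\kappa)$. Then $O(\kappa^{1/4}\log\kappa)$ exact products suffice. For large $\kappa$, however, methods of the form (2.2) need order $\kappa^{1/2}\log\kappa$ sweeps in the worst case, as many as for the whole interval.

## 5. Concluding remarks

When products come from an inner iteration satisfying (2.1), the quantity (3.1) replaces the degree of the residual polynomial as the measure of work. Inequality (3.13) explains why. Each sweep contributes a factor $\rho^{-2}$ to a determinant, and each root of $p=\zeta$ uses up a factor that grows as the root approaches the spectrum. Warm starts with fixed coefficients achieve this balance up to a constant.

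The lower bound is a worst case over inner iterations, and its matrix has eigenvalues of high multiplicity. It does not exclude faster solution of a particular problem, for instance by full orthogonalization when the outlying eigenvalues are simple. Nor does it cover methods that use more of the inner solver than its sweeps. The upper bounds hold for every problem in the class, including the parareal approximation of Section 2.2.

All results assume exact arithmetic. We have bounded the storage only for Algorithm 1. The constants, including its step length, were chosen to keep the proofs short and have not been tuned for practical use.

## REFERENCES

[1] M. Bonazzoli, H. Haddar, and T. A. Vu, *Convergence analysis of multi-step one-shot methods for linear inverse problems*, arXiv:2207.10372, 2022.

[2] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

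[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[4] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[5] X. Du, M. Sarkis, C. E. Schaerer, and D. B. Szyld, *Inexact and truncated parareal-in-time Krylov subspace methods for parabolic optimal control problems*, Electron. Trans. Numer. Anal., 40 (2013), pp. 36–57.

[6] P. F. Fischer, *Projection techniques for iterative solution of Ax = b with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.

[7] M. J. Gander and S. Vandewalle, *Analysis of the parareal time-parallel time-integration method*, SIAM J. Sci. Comput., 29 (2007), pp. 556–578.

[8] E. Giladi, G. H. Golub, and J. B. Keller, *Inner and outer iterations for the Chebyshev algorithm*, SIAM J. Numer. Anal., 35 (1998), pp. 300–319.

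[9] G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math., 53 (1988), pp. 571–593.

[10] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[11] J. Kolafa, *Time-reversible always stable predictor-corrector method for molecular dynamics of polarizable molecules*, J. Comput. Chem., 25 (2004), pp. 335–342.

[12] T. P. Mathew, M. Sarkis, and C. E. Schaerer, *Analysis of block parareal preconditioners for parabolic optimal control problems*, SIAM J. Sci. Comput., 32 (2010), pp. 1180–1200.

[13] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018, pp. 1605–1624.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

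[15] M. A. Saunders, *Solution of sparse rectangular systems using LSQR and CRAIG*, BIT, 35 (1995), pp. 588–604.

[16] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[17] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153.

[18] J. van den Eshof, G. L. G. Sleijpen, and M. B. van Gijzen, *Relaxation strategies for nested Krylov methods*, J. Comput. Appl. Math., 177 (2005), pp. 347–365.

[19] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*, Prentice Hall, Upper Saddle River, 1996.
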